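# The Least Gain of Near-Optimal $H_\infty$ State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facial reduction removes stable zeros and zeros at infinity from the linear matrix inequality (LMI) problem of $H_\infty$ state feedback without changing its optimal value $\gamma^*$. We ask how large a static gain for the original plant must be to achieve the level $\gamma^*+\varepsilon$. Let $k$ be the highest order of a zero at infinity of the control channel. For every stabilizable plant, a gain of norm $O(\varepsilon^{-(2k+1)})$ suffices. If $\gamma^*$ exceeds the norm of the feedthrough matrix $D_{11}$, then $O(\varepsilon^{-(k+1)})$ suffices. Both exponents are attained for every $k\ge1$. For each single-input plant with $\gamma^*>\|D_{11}\|$, we determine the exact order of growth of the least gain: it is the $(k+1)$th power of a quantity given by an LMI problem. For several inputs and $\gamma^*>\|D_{11}\|$, we give lower and upper bounds and show that both are attained. Zeros on the imaginary axis are allowed throughout.

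## 1 Introduction

The optimal value $\gamma^*$ of $H_\infty$ state feedback control is the value of an LMI problem. Waki and Sebe [1] showed that the dual problem loses strong feasibility when the plant has stable invariant zeros or when $D_{12}$ is not of full column rank. They applied facial reduction [2] in both cases. In the first case, a gain for the original plant is recovered from one for the reduced plant by a fixed affine formula. In the second, the reduction amounts to inserting a differentiator. It preserves $\gamma^*$, but it does not say how large a static gain must be to do the work of the differentiator.

This manuscript finds the limits of any such recovery. Let $g(\gamma)$ be one plus the infimum of $\|K\|$ over the stabilizing gains whose closed loop norm is less than $\gamma=\gamma^*+\varepsilon$. Let $\mu(\gamma)$ be one plus the infimum of $\gamma\|X^{-1}\|$ over the strictly feasible LMI variables $X$. The first quantity is defined by a nonconvex problem, and the second by a convex one. Let $k_{\min}$ and $k$ be the lowest and highest orders at infinity of the control channel, and let $m_2$ be the number of inputs. For a fixed stabilizable plant, we prove the following.

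1. If $\gamma^*>\|D_{11}\|$, then, up to constant factors,
$$\mu^{1+k_{\min}/m_2}\ \lesssim\ g\ \lesssim\ \mu^{1+k}$$
(Theorem 4.3). For a single input this is the exact law $g\asymp\mu^{k+1}$. For every $m_2\ge1$ and $k=k_{\min}\ge1$, both ends are attained (Theorem 5.1).

2. In terms of $\varepsilon$ alone, the following bounds hold (Theorem 3.3). Each is attained for every $k\ge1$ (Theorems 5.1 and 5.2).

| Case | Bound on $g$ |
|---|---|
| $\gamma^*=0$ | $\varepsilon^{-k}$ |
| $\gamma^*>\lVert D_{11}\rVert$ | $\varepsilon^{-(k+1)}$ |
| $\gamma^*=\lVert D_{11}\rVert>0$ | $\varepsilon^{-(2k+1)}$ |

A fully reduced plant has $k=0$ and never needs a gain larger than $O(\varepsilon^{-1})$. In the worst case, each differentiator that is replaced by static feedback therefore costs a further factor $\varepsilon^{-2}$. No recovery procedure can avoid this cost, and Proposition 3.2 gives an explicit one that does not exceed it.

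### 1.1 Literature related to this topic

Solvability of singular state feedback problems was characterized by Stoorvogel and Trentelman [3] and, with zeros on the imaginary axis, by Scherer [4]. The closest earlier result is Scherer's [5]. For an arbitrary zero structure, it decides whether $\gamma^*$ is attained and whether high gain is needed to approach it. Our results concern the rate at which the gain must grow. To our knowledge, neither the law $g\asymp\mu^{k+1}$ nor the sharp exponent $2k+1$ has appeared before.

High-gain and cheap-control designs [6, 7, 8] give particular families of near-optimal gains, whereas a lower bound has to cover all gains. The case $\gamma^*=0$ is almost disturbance decoupling [6]. There, $\varepsilon^{-k}$ is the familiar scaling of such designs, and we include it for completeness. Matching bounds for a different quantity, the prefactor in exponential stabilization, were recently obtained in [9].

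Several of our tools come from earlier work. Proposition 3.1 is an LMI counterpart of the reductions in [3, 4], proved with a factorization used in [1]. Our gain uses backstepping along the worst-case disturbance, an idea found in [10]. Monotonicity and concavity of Riccati solutions in $\gamma$ are studied in [11, 12]. The use of unstable zeros to force a large bandwidth is classical; see [13].

Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds, Section 5 gives the examples, and Section 6 concludes. Two technical proofs are in the appendix.

### 1.2 Notation and symbols

We write $\mathrm{He}(M)=M+M^T$ and $M\bullet N=\operatorname{tr}(MN^T)$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\overline{\mathbb C_-}$ is the closed left half plane. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the plant, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, $\gamma=\gamma^*+\varepsilon$ with $0<\varepsilon\le1$. Blocks of dimension zero are allowed. For a void matrix $X$ we put $\lambda_{\min}(X)=\infty$ and $\|X^{-1}\|=0$.

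## 2 Preliminary

### 2.1 The LMI problem and the least gain

Consider the plant
$$\Sigma:\qquad \dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^{m_2}$. We always assume that $(A,B_2)$ is stabilizable. Put $G_{1j}(s)=C_1(sI-A)^{-1}B_j+D_{1j}$, and let $G_K$ be the transfer function from $w$ to $z$ under $u=Kx$. We say that $K$ *achieves* $\gamma$ if $A+B_2K$ is Hurwitz and $\|G_K\|_\infty<\gamma$. The infimum of the achievable levels is $\gamma^*\ge\|D_{11}\|$.

Define
$$M(\gamma,X,Y)=\begin{pmatrix}\mathrm{He}(AX+B_2Y)&*&*\\ C_1X+D_{12}Y&-\gamma I&*\\ B_1^T&D_{11}^T&-\gamma I\end{pmatrix},$$
where the starred blocks are determined by symmetry. By the bounded real lemma (see [14]), $K$ achieves $\gamma$ if and only if $M(\gamma,X,KX)\prec0$ for some $X\succ0$. Let
$$\mathcal X(\gamma)=\{X\succ0:\ M(\gamma,X,Y)\prec0\text{ for some }Y\}.$$
For $\gamma>\gamma^*$ we put
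$$g(\gamma)=1+\inf\{\|K\|:K\text{ achieves }\gamma\},\qquad \ell(\gamma)=\sup_{X\in\mathcal X(\gamma)}\lambda_{\min}(X),\qquad \mu(\gamma)=1+\frac{\gamma}{\ell(\gamma)}.$$

The function $\ell$ takes values in $(0,\infty]$. It is nondecreasing, and it is concave because $M$ is affine. Fix $X_0\in\mathcal X(\gamma^*+1)$. For $X_1\in\mathcal X(\gamma^*+\varepsilon/2)$, the matrix $\frac\varepsilon2X_0+(1-\frac\varepsilon2)X_1$ lies in $\mathcal X(\gamma^*+\varepsilon)$. Hence
$$\ell(\gamma)\gtrsim\varepsilon,\qquad \mu(\gamma)\lesssim\gamma/\varepsilon.\tag{1}$$

### 2.2 Normal form and two reduced plants

Let $k_1,\dots,k_\rho\ge0$ be the orders of $G_{12}$ at infinity. That is, its Smith–McMillan form at infinity has the nonzero entries $s^{-k_1},\dots,s^{-k_\rho}$. Put $k=\max k_i$ and $k_{\min}=\min k_i$, with $k=k_{\min}=0$ if $G_{12}=0$. Then $G_{12}(s)=O(s^{-k_{\min}})$ as $s\to\infty$. If $m_2=1$ and $G_{12}\neq0$, then $k=k_{\min}$ is the relative degree.

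We use the Morse canonical form, with the output injection terms written out.

**Theorem 2.1** ([15, 16]). *Put $\zeta=z-D_{11}w$. After a state feedback and changes of state and input coordinates, $\Sigma$ takes the form*
$$\begin{aligned}
\dot x_c&=A_cx_c+B_cu_c+L_c\zeta+E_cw,\\
\dot\xi_0&=A_0\xi_0+L_0\zeta+E_0w,\\
\dot\xi_1&=A_1\xi_1+L_1\zeta+E_1w,\\
\dot x_{i,j}&=x_{i,j+1}+L_{ij}\zeta+E_{ij}w\qquad(1\le i\le\rho,\ 1\le j\le k_i),\\
\zeta&=C\xi_1+Dy,
\end{aligned}\tag{2}$$
*where $x_{i,k_i+1}=u_i$ and $y=(x_{1,1},\dots,x_{\rho,1})^T$. Moreover:*

- *$A_c$ is Hurwitz, and the spectrum of $A_0$ lies in $\overline{\mathbb C_-}$;*
- *$(C,A_1)$ has no unobservable eigenvalue in $\overline{\mathbb C_-}$;*
- *$D$ has full column rank, and $\operatorname{Im}C\cap\operatorname{Im}D=\{0\}$.*

These transformations preserve $\gamma^*$ and change $g$ and $\mu$ by bounded factors. In the proofs we may therefore assume that $\Sigma$ has the form (2).

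Regarding $y$ as the control input gives two reduced plants, both with output $z$. The plant $\tilde\Sigma$ has the state $\xi=(\xi_0,\xi_1)$, and we write it as
$$\dot\xi=\tilde A\xi+\tilde By+\tilde Ew,\qquad z=\tilde C\xi+Dy+D_{11}w.$$
The plant $\bar\Sigma$ has the state $\xi_1$:
$$\dot\xi_1=\bar A\xi_1+\bar By+E_1w,\qquad z=C\xi_1+Dy+D_{11}w,$$
where $\bar A=A_1+L_1C$ and $\bar B=L_1D$. By Theorem 2.1, $\bar\Sigma$ has no invariant zero in $\overline{\mathbb C_-}$. We mark the sets $\mathcal X$ and the functions $\ell$ of these plants by a tilde and a bar.

For $\gamma>\|D_{11}\|$, the form $\Psi_\gamma(q,w)=\gamma|q|^2+\gamma|w|^2-2q^TD_{11}w$ is positive definite. Define a symmetric matrix $\mathcal R_\gamma(X)$ by
$$v^T\mathcal R_\gamma(X)v=2v^T\bar AXv+\max_{q,w:\ D^Tq=-\bar B^Tv}\left\{2q^TCXv+2w^TE_1^Tv-\Psi_\gamma(q,w)\right\}.\tag{3}$$
The elimination lemma [14] says that $M_0+\mathrm{He}(UYV)\prec0$ for some $Y$ if and only if $M_0$ is negative definite on $\ker U^T$ and on $\ker V$. It gives
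$$\bar{\mathcal X}(\gamma)=\{X\succ0:\ \mathcal R_\gamma(X)\prec0\}.\tag{4}$$

## 3 Upper bound for the least gain

### 3.1 Reduction of the LMI problem

Write $\xi=T_0x$ and $y=T_1x+T_2u$. The LMI matrix of $\tilde\Sigma$ at $(T_0XT_0^T,\,(T_1X+T_2Y)T_0^T)$ is a principal submatrix of $M(\gamma,X,Y)$. The same holds for the passage from $\tilde\Sigma$ to $\bar\Sigma$. Taking principal blocks therefore gives maps
$$\mathcal X(\gamma)\to\tilde{\mathcal X}(\gamma)\to\bar{\mathcal X}(\gamma).\tag{5}$$
In particular $\ell\le\tilde\ell\le\bar\ell$. The next proposition, proved in Appendix A.1, shows that equality holds.

**Proposition 3.1.** *For the plant (2) and every $\gamma>\gamma^*$, we have $\ell(\gamma)=\tilde\ell(\gamma)=\bar\ell(\gamma)$.*

### 3.2 Recovery of a static gain

**Proposition 3.2.** *Let $\|D_{11}\|<\gamma\le\gamma^*+1$ and $X\in\tilde{\mathcal X}(\gamma)$. Put $\theta=\gamma-\|D_{11}\|$ and $\mu_X=1+\gamma\|X^{-1}\|$. The gain $K$ defined by (8) below achieves $\gamma$ for $\Sigma$, and $\|K\|\lesssim\mu_X(\mu_X/\theta)^k$.*

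*Proof.* Put $P=\gamma X^{-1}$ and $\nu=\mu_X/\theta$. Since $\theta\le\gamma^*+1$, we have $\nu\gtrsim\mu_X\ge1$.

*Step 1: the saddle point for $\tilde\Sigma$.* Define
$$\mathcal H(\xi,y,w)=2\xi^TP(\tilde A\xi+\tilde By+\tilde Ew)+|z|^2-\gamma^2|w|^2 .$$
Let $Y$ accompany $X$ in the LMI of $\tilde\Sigma$. For $y=YX^{-1}\xi$, the quadratic form of that LMI at $(P\xi,z,\gamma w)$ equals $\gamma\mathcal H$. Thus $\mathcal H(\xi,YX^{-1}\xi,w)<0$ whenever $\xi\ne0$.

The function $\mathcal H$ is strictly convex in $y$ and strictly concave in $w$. It has a unique saddle point $(y,w)=(F\xi,J\xi)$, and the saddle value is negative for $\xi\neq0$. With $e=y-F\xi$ and $\delta=w-J\xi$, we obtain
$$\mathcal H=-\xi^TS\xi+|De+D_{11}\delta|^2-\gamma^2|\delta|^2,\qquad S\succ0.\tag{6}$$
Since $\theta+\|D_{11}\|=\gamma$, the Cauchy–Schwarz inequality gives $|De+D_{11}\delta|^2\le(\gamma/\theta)|De|^2+\gamma\|D_{11}\||\delta|^2$. Hence
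$$\mathcal H\le-\xi^TS\xi+(\gamma/\theta)|De|^2-\gamma\theta|\delta|^2.\tag{7}$$

*Step 2: bounds on $F$ and $J$.* Put $\Delta=(I-\gamma^{-2}D_{11}D_{11}^T)^{-1}\succeq I$. Maximizing over $w$ and then minimizing over $y$ gives
$$F=-(D^T\Delta D)^{-1}\left[\tilde B^TP+D^T\Delta\left(\tilde C+\gamma^{-2}D_{11}\tilde E^TP\right)\right].$$
The matrices $(D^T\Delta D)^{-1}$ and $\gamma^{-2}D_{11}$ are bounded uniformly in $\gamma$. For a fixed $D$ of full column rank, $(D^T\Delta D)^{-1}D^T\Delta$ is bounded over all positive diagonal $\Delta$ [17]. Our $\Delta$ is diagonal in an orthonormal basis that does not depend on $\gamma$. Therefore $\|F\|\lesssim\mu_X$.

By the definition of $\mathcal H$ and by (6),
$$2\xi^TP(\tilde A+\tilde BF)\xi\le\mathcal H(\xi,F\xi,0)\le-\theta^2|J\xi|^2 .$$
Thus $\|J\|\lesssim\nu$, and $A_*=\tilde A+\tilde BF+\tilde EJ$ satisfies $\|A_*\|\lesssim\nu$. Note that $\dot\xi=A_*\xi+\tilde Be+\tilde E\delta$.

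*Step 3: the gain.* Let $\Pi_{i,1}$ be the $i$th row of $F$, and define
$$\Pi_{i,j+1}=\Pi_{i,j}A_*-L_{ij}(\tilde C+DF)-E_{ij}J\qquad(1\le j\le k_i).$$
By induction, $\|\Pi_{i,j}\|\lesssim\mu_X\nu^{j-1}$. Let $\omega=\kappa\nu$, where the constant $\kappa\ge1$ is chosen in Step 4. Set
$$u_c=0,\qquad u_i=\Pi_{i,k_i+1}\xi-\sum_{j=1}^{k_i}\binom{k_i}{j-1}\omega^{k_i+1-j}(x_{i,j}-\Pi_{i,j}\xi).\tag{8}$$
For fixed $\kappa$, this gain has norm $\lesssim\mu_X\nu^k$.

*Step 4: performance.* Put $\chi_{i,j}=\omega^{1-j}(x_{i,j}-\Pi_{i,j}\xi)$, and let $\chi$ collect these variables for $j\le k_i$. We have $e_i=\chi_{i,1}$ if $k_i\ge1$, and $e_i=0$ if $k_i=0$. Hence $|e|\le|\chi|$. The recursion for $\Pi_{i,j}$ gives
$$\dot\chi_{i,j}=\omega\chi_{i,j+1}+\omega^{1-j}\left[(L_{ij}D-\Pi_{i,j}\tilde B)e+(E_{ij}-\Pi_{i,j}\tilde E)\delta\right],$$
and (8) says that $\chi_{i,k_i+1}=-\sum_j\binom{k_i}{j-1}\chi_{i,j}$.

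Thus $\dot\chi=\omega\Lambda\chi+r$, where $\Lambda$ is the direct sum of the companion matrices of $(s+1)^{k_i}$. Since $\omega\ge\nu$, we have $|r|\lesssim\mu_X(|\chi|+|\delta|)$ uniformly in $\kappa$. Let $P_\Lambda\succ0$ solve $\mathrm{He}(P_\Lambda\Lambda)=-I$. For a constant $c$ independent of $\gamma$, $X$ and $\kappa$,
$$\tfrac{d}{dt}\chi^TP_\Lambda\chi\le-\omega|\chi|^2+c\mu_X|\chi|(|\chi|+|\delta|).$$
Put $V=\xi^TP\xi+(\gamma/\mu_X)\chi^TP_\Lambda\chi$. Using (7) and $c|\chi||\delta|\le\frac{c^2}{2\theta}|\chi|^2+\frac\theta2|\delta|^2$, we get
$$\dot V+|z|^2-\gamma^2|w|^2\le-\xi^TS\xi-\frac\gamma\theta\Big(\kappa-\|D\|^2-c\theta-\frac{c^2}2\Big)|\chi|^2-\frac{\gamma\theta}2|\delta|^2 .$$
Take $\kappa=1+\|D\|^2+c(\gamma^*+1)+c^2/2$. The right-hand side is then negative definite in $(\xi,\chi,w)$. So the closed loop with state $(\xi,\chi)$ is stable and has norm less than $\gamma$. The remaining state $x_c$ has a Hurwitz matrix and affects neither the other states nor $z$. ∎

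Together with (5), this also recovers the known fact that $\Sigma$ and $\tilde\Sigma$ have the same optimal value.

**Theorem 3.3.** *For every stabilizable plant,*
$$g(\gamma)\lesssim\frac{\mu(\gamma)^{k+1}}{(\gamma-\|D_{11}\|)^k}.$$
*In particular, $g\lesssim\varepsilon^{-(2k+1)}$ always holds. If $\gamma^*>\|D_{11}\|$, then $g\lesssim\varepsilon^{-(k+1)}$. If $\gamma^*=0$, then $g\lesssim\varepsilon^{-k}$.*

*Proof.* By (5), there is $X\in\tilde{\mathcal X}(\gamma)$ with $\mu_X\le2\mu(\gamma)$. Apply Proposition 3.2. The three special cases follow from (1) and $\gamma-\|D_{11}\|\ge\varepsilon$. ∎

## 4 Lower bound for the least gain

The proof has two parts. A stabilizing gain of given size can alter the transfer function only slightly at large real $s$. On the other hand, a near-optimal gain must alter it by a fixed amount at a point $s\asymp1/\ell(\gamma)$.

### 4.1 Effect of a gain at large real $s$

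**Lemma 4.1.** *For every stabilizing $K$ and every real $s\ge1+2\|A\|$,*
$$\|G_K(s)-G_{11}(s)\|\lesssim s^{-k_{\min}}\,\frac{\|K\|}s\Big(1+\frac{\|K\|}s\Big)^{m_2-1}.$$

*Proof.* Put $\Phi=(sI-A)^{-1}$, so that $\|\Phi\|\le2/s$. We have
$$G_K-G_{11}=G_{12}(I-K\Phi B_2)^{-1}K\Phi B_1.$$
Every eigenvalue of $A+B_2K$ is at distance at least $s$ from $s$. Hence
$$|\det(I-K\Phi B_2)|=\frac{|\det(sI-A-B_2K)|}{|\det(sI-A)|}\ge(2/3)^n .$$
The adjugate of $I-K\Phi B_2$ has norm $\lesssim(1+\|K\|/s)^{m_2-1}$, and $\|G_{12}(s)\|\lesssim s^{-k_{\min}}$. ∎

### 4.2 The two-sided bound

If $\ell(\gamma)$ is small, every feasible $X$ has a small eigenvalue. The next proposition finds a single direction that witnesses this for all $X$ and all $\gamma$, and that is driven directly by the disturbance. It is proved in Appendix A.2.

**Proposition 4.2.** *Suppose that $\gamma^*>\|D_{11}\|$ and that $\ell(\gamma)\to0$ as $\gamma\downarrow\gamma^*$. There is a vector $v$, independent of $\gamma$, such that $E_1^Tv\ne0$ and*
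$$v^TXv\lesssim\ell(\gamma)\qquad\text{for all }X\in\bar{\mathcal X}(\gamma).$$

**Theorem 4.3.** *For every stabilizable plant with $\gamma^*>\|D_{11}\|$,*
$$\mu(\gamma)^{1+k_{\min}/m_2}\lesssim g(\gamma)\lesssim\mu(\gamma)^{1+k}.$$
*In particular, such a plant satisfies $g\asymp\mu^{k+1}$ if $m_2=1$, and $g\asymp\mu$ if $D_{12}$ has full column rank.*

*Proof.* The upper bound is contained in Theorem 3.3. The lower bound is trivial where $\mu$ is bounded. We may thus assume that $\ell(\gamma)\to0$ and that $\varepsilon$ is small. Take $v$ from Proposition 4.2.

Let $K$ achieve $\gamma$, put $A_K=A+B_2K$, and take $X\succ0$ with $M(\gamma,X,KX)\prec0$. Then $\mathrm{He}(A_KX)+\gamma^{-1}B_1B_1^T\prec0$, so
$$\int_0^\infty e^{A_Kt}B_1B_1^Te^{A_K^Tt}\,dt\preceq\gamma X.$$
By (5), the $\xi_1$-block $\bar X$ of $X$ lies in $\bar{\mathcal X}(\gamma)$. Let $\Xi(s)$ be the closed loop transfer function from $w$ to $\xi_1$. The Cauchy–Schwarz inequality for its Laplace integral gives, for $s>0$,
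$$|s\,v^T\Xi(s)|^2\le\tfrac12\gamma s\,v^T\bar Xv\lesssim s\,\ell(\gamma).\tag{9}$$
By (2), we also have
$$s\,v^T\Xi(s)=s\,v^T(sI-A_1)^{-1}\left[E_1+L_1(G_K(s)-D_{11})\right].\tag{10}$$

Take $s=c_0/\ell(\gamma)$, with a constant $c_0>0$ so small that (9) gives $|s\,v^T\Xi(s)|\le|E_1^Tv|/2$. As $\varepsilon\to0$, we have $s\to\infty$ and $s\,v^T(sI-A_1)^{-1}\to v^T$. So (10) forces $\|G_K(s)-D_{11}\|\gtrsim1$, uniformly in $K$. Since $G_{11}(s)\to D_{11}$, it follows that $\|G_K(s)-G_{11}(s)\|\gtrsim1$.

With $t=\|K\|/s$, Lemma 4.1 now gives $t(1+t)^{m_2-1}\gtrsim s^{k_{\min}}\ge1$. Hence $t\gtrsim s^{k_{\min}/m_2}$. Since $s\asymp\mu(\gamma)$, the proof is complete. ∎

### 4.3 Cost of the two reductions for a single input

**Corollary 4.4.** *Let $m_2=1$, $G_{12}\ne0$ and $\gamma^*>\|D_{11}\|$.*

*(i) Removing zeros in the open left half plane as in [1, Section 4.2] changes $g$ only by bounded factors.*

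*(ii) Let $k\ge1$. Let $g_d$ be the function $g$ of the plant with a differentiator in [1, Section 4.3], in which $(B_2,0)$ is replaced by $((A+\alpha I)B_2,\,C_1B_2)$ for a fixed $\alpha>0$. Then $g\asymp g_d^{(k+1)/k}$.*

*Proof.* Append to a plant a state $x_s$ with a Hurwitz matrix $A_s$, which affects neither the other states nor $z$. This changes neither $\gamma^*$ nor $\ell$. In one direction, take principal submatrices. In the other, replace $(X,Y)$ by $(\operatorname{diag}(tX_s,X),(0,Y))$, where $X_s\succ0$, $\mathrm{He}(A_sX_s)\prec0$ and $t$ is large.

Up to feedback and coordinates, the operation in (i) deletes such a state. It also preserves $k$, so Theorem 4.3 gives (i).

For (ii), use the state coordinates of (2). There, $B_2$ is $\beta\ne0$ times the unit vector of $x_{1,k}$. The new plant is
$$\dot x=A(x+B_2\tilde u)+\alpha B_2\tilde u+B_1w,\qquad z=C_1(x+B_2\tilde u)+D_{11}w.$$
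Take $x_{1,k}+\beta\tilde u$ as its input. It then has the form (2) with the chain shortened by one, together with an appended state $x_{1,k}$ for which $A_s=-\alpha$. By Propositions 3.1 and 3.2, shortening the chain preserves $\gamma^*$ and $\ell$. Hence $g_d\asymp\mu^k$, while $g\asymp\mu^{k+1}$. ∎

## 5 Examples attaining the bounds

An equation $y^{(k)}=u$ stands for a chain with states $y,\dot y,\dots,y^{(k-1)}$. All plants below are controllable and have the form (2) with $\tilde\Sigma=\bar\Sigma$. Thus $\gamma^*$ and $\ell$ can be read off from (3) and (4).

We use Harnack's inequality in the following form. If $f$ is analytic with positive real part in the open right half plane and is real on the real axis, then
$$f(1)/s\le f(s)\le sf(1)\qquad(s\ge1).\tag{11}$$

### 5.1 The case $\gamma^*>\|D_{11}\|$

For $k\ge1$ and $1\le r\le m$, consider
$$\dot\xi_i=\xi_i+w_i-y_i\quad(1\le i\le r),\qquad y_i^{(k)}=u_i\quad(1\le i\le m),\qquad z=y.\tag{12}$$
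Here $m_2=m$, $G_{12}=s^{-k}I_m$, $D_{11}=0$ and $\mathcal R_\gamma(X)=2X+(\gamma^{-1}-\gamma)I_r$. For every $r$ we therefore have $\gamma^*=1$, $\ell(\gamma)=(\gamma-\gamma^{-1})/2$ and $\mu\asymp\varepsilon^{-1}$.

**Theorem 5.1.** *For the plant (12), $g\asymp\varepsilon^{-(1+k)}$ if $r=m$, and $g\asymp\varepsilon^{-(1+k/m)}$ if $r=1$.*

*Proof.* By Theorem 4.3, only the lower bound for $r=m$ and the upper bound for $r=1$ remain.

*The case $r=m$.* Let $K$ achieve $\gamma$. Write it as $u=K_\xi\xi-b(s)y$, where $b$ is a matrix polynomial of degree less than $k$. Then
$$G_K(s)=\left[(s-1)(s^kI+b(s))+K_\xi\right]^{-1}K_\xi.$$
The determinant of the bracket is the closed loop characteristic polynomial, which is monic and Hurwitz of degree $m(k+1)$. In particular, $G_K(1)=I$.

Let $\varepsilon\le1/2$ and $s=1/(2\varepsilon)$. For a real unit vector $a$, apply (11) to $f=\gamma-a^TG_Ka$. Since $f(1)=\varepsilon$, we get $a^TG_K(s)a\ge1/2$. All singular values of $G_K(s)$ are thus at least $1/2$, and
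$$2^{-m}\le|\det G_K(s)|\le\|K\|^ms^{-m(k+1)}.$$
Hence $\|K\|\ge s^{k+1}/2$.

*The case $r=1$.* We use the undisturbed channels as amplifiers. Write $\xi=\xi_1$ and $\partial=d/dt$, and put
$$N=k+m,\qquad \omega=2N/\varepsilon,\qquad h=\omega^{N/m}\ge\omega,\qquad d(s)=(s+\omega)^N.$$
The polynomial $b(s)=(d(s)-d(1))/(s-1)=\sum_jb_js^j$ is monic of degree $N-1$, and $|b_j|\lesssim\omega^{N-1-j}$.

For $i<m$, put $e_i=\dot y_i-hy_{i+1}$ and define $u_i$ by $(\partial+1)^{k-1}e_i=0$. Define $u_m$ by
$$h^{m-1}u_m=d(1)\xi-\sum_{j=0}^{k-1}b_jy_1^{(j)}-\sum_{i=1}^{m-1}b_{k-1+i}\,h^i\,y_{i+1}^{(k-1)}.$$
This is a static state feedback. Its coefficients are $\lesssim h$, because $\omega^N=h^m$ and $\omega^{m-i}h^i\le h^m$.

The subspace on which $e_i^{(j)}=0$ for all $i<m$ and $j\le k-2$ is invariant and contains $\operatorname{Im}B_1$. The quotient dynamics is stable. On this subspace $y_{i+1}=h^{-i}y_1^{(i)}$, and the closed loop reads
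$$(\partial-1)\xi=w-y_1,\qquad b(\partial)y_1=d(1)\xi.$$
Its characteristic polynomial is $d$. So the gain is stabilizing, and
$$G_K(s)=\frac{d(1)}{d(s)}\left(1,\ s/h,\ \dots,\ (s/h)^{m-1}\right)^T.$$
For real $t$ we have $\sum_{i<m}(t/h)^{2i}\le(1+t^2/\omega^2)^N$. Hence $\|G_K\|_\infty\le(1+1/\omega)^N\le e^{\varepsilon/2}<1+\varepsilon$. Finally, $h\asymp\varepsilon^{-(1+k/m)}$. ∎

For $m_2\ge2$, the function $\mu$ and the orders $k_i$ therefore do not determine the growth of $g$.

Fractional exponents also occur with one input. For $\dot\xi=w+y$, $y^{(k)}=u$, $z=(\xi,y)^T$, we have $\mathcal R_\gamma(X)=(X^2+1-\gamma^2)/\gamma$. Thus $\gamma^*=1$ and $\ell(\gamma)=\sqrt{\gamma^2-1}$, and Theorem 4.3 gives $g\asymp\varepsilon^{-(k+1)/2}$.

### 5.2 The case $\gamma^*=\|D_{11}\|$

**Theorem 5.2.** *Let $k\ge1$.*

*(i) The plant*
$$\dot\xi=\xi+w-y,\qquad y^{(k)}=u,\qquad z=2y-w$$
*has $\gamma^*=\|D_{11}\|=1$, $\mu\asymp\varepsilon^{-1}$ and $g\asymp\varepsilon^{-(2k+1)}$.*

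*(ii) The plant $\dot x_1=x_2+w$, $\dot x_j=x_{j+1}$ $(2\le j\le k)$, $z=x_1$, where $x_{k+1}=u$, has $\gamma^*=0$ and $g\asymp\varepsilon^{-k}$.*

*Proof.* (i) Here $\mathcal R_\gamma(X)=2X+(\gamma^{-1}-\gamma)/4$ for $\gamma>1$. This gives $\gamma^*=1$ and $\mu\asymp\varepsilon^{-1}$. The upper bound is Theorem 3.3.

Let $K$ achieve $\gamma=1+\varepsilon$. The equation for $\xi$ and closed loop stability force the transfer function from $w$ to $y$ to equal $1$ at $s=1$. Hence $G_K(1)=1$. The function
$$f=\frac{\gamma+G_K}{\gamma-G_K}$$
has positive real part, and $f(1)\ge2/\varepsilon$. At $s=\varepsilon^{-2}$, inequality (11) gives $f(s)\ge2\varepsilon$. Therefore
$$\gamma+G_K(s)=\frac{2\gamma f(s)}{1+f(s)}\ge\frac{4\gamma\varepsilon}{1+2\varepsilon}\ge2\varepsilon .$$
Since $G_{11}=-1$, this says that $G_K(s)-G_{11}(s)\ge\varepsilon$. For small $\varepsilon$, Lemma 4.1 yields $\|K\|\gtrsim\varepsilon s^{k+1}=\varepsilon^{-(2k+1)}$.

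(ii) The plant $\tilde\Sigma$ has no state and $D_{11}=0$, so $\gamma^*=0$. The upper bound is again Theorem 3.3. We have $G_{11}=1/s$. If $K$ achieves $\varepsilon$, then $|G_K(s)-G_{11}(s)|\ge\varepsilon$ at $s=1/(2\varepsilon)$. For small $\varepsilon$, Lemma 4.1 yields $\|K\|\gtrsim\varepsilon^{-k}$. ∎

Part (i) shows that the assumption $\gamma^*>\|D_{11}\|$ cannot be dropped from Theorem 4.3. It also shows that a plant with two states can require a gain of order $\varepsilon^{-3}$.

## 6 Conclusion

Removing zeros at infinity preserves the optimal $H_\infty$ level, but it can hide a large part of the gain needed to approach that level. Over all stabilizable plants with highest order $k\ge1$ at infinity, the worst growth of the least gain is exactly $\varepsilon^{-(2k+1)}$. For a single input and $\gamma^*>\|D_{11}\|$, the least gain grows like $\mu^{k+1}$, and the explicit gain (8) attains this order when $\|X^{-1}\|$ is nearly minimal.

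We have not determined the exact growth of every individual plant with $\gamma^*=\|D_{11}\|$, or of every plant with several inputs and $k\ge1$. Section 5 shows that $\mu$ and the orders at infinity are not enough for a formula that covers these cases.

## Appendix A Proofs

### A.1 Proof of Proposition 3.1

By (5), it suffices to show that $\bar\ell(\gamma)\le\lambda$ for every real $\lambda>\ell(\gamma)$.

Partition $Z=(Z_{ij})$ in the same way as $M$, and put
$$W(Z)=\mathrm{He}(A^TZ_{11}+C_1^TZ_{21}),\qquad f(Z)=Z\bullet M(\gamma,0,0).$$
Let $\mathcal D$ be the cone of all $Z\succeq0$ with $B_2^TZ_{11}+D_{12}^TZ_{21}=0$ and $W(Z)\succeq0$. This is the cone of the dual problem in [1]. For $Z\in\mathcal D$,
$$Z\bullet M(\gamma,X,Y)=W(Z)\bullet X+f(Z).\tag{13}$$
Since $\mathcal X(\gamma)\ne\emptyset$, we have $f(Z)<0$ for every nonzero $Z\in\mathcal D$.

The system $X\succ\lambda I$, $M(\gamma,X,Y)\prec0$ is infeasible. By separation, there is a nonzero pair $Z,W\succeq0$ with $Z\bullet M(\gamma,X,Y)\ge W\bullet(X-\lambda I)$ for all $X$ and $Y$. This means that
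$$Z\in\mathcal D,\qquad W=W(Z),\qquad f(Z)+\lambda\operatorname{tr}W\ge0.$$
In particular $Z\ne0$. Hence $W\ne0$, and so $Z_{11}\ne0$.

Write $Z_{11}=HH^T$ with $H$ of full column rank, $Z_{21}=QH^T$ and $Z_{31}=RH^T$. Put $U=(H^T,Q^T,R^T)^T$. The matrix $Z-UU^T$ is positive semidefinite and its first block row is zero, so it lies in $\mathcal D$.

We have $W=\mathrm{He}((A^TH+C_1^TQ)H^T)$. If $H^Ta=0$, then $a^TWa=0$. This gives $Wa=0$, and so $(A^TH+C_1^TQ)^Ta=0$. Consequently there is a matrix $\Omega$ with
$$A^TH+C_1^TQ=H\Omega,\qquad B_2^TH+D_{12}^TQ=0,\qquad \mathrm{He}(\Omega)\succeq0.\tag{14}$$

All eigenvalues of $\Omega$ have nonnegative real part. If $\Omega a=\mathrm ita$ with $t$ real, then $a^*\mathrm{He}(\Omega)a=0$, and so $\Omega^Ta=-\Omega a$. The span of these eigenvectors is thus invariant under both $\Omega$ and $\Omega^T$. After an orthogonal change of the columns of $U$, we may assume that
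$$\Omega=\operatorname{diag}(\Omega_+,\Omega_0),\qquad U=(U_+,U_0),$$
where $\Omega_0$ is skew-symmetric and the spectrum of $\Omega_+$ lies in the open right half plane.

Put $Z_+=U_+U_+^T$. By (14), both $Z_+$ and $Z-Z_+$ lie in $\mathcal D$, and $W(Z_+)=W$. Since $f(Z-Z_+)\le0$,
$$f(Z_+)+\lambda\operatorname{tr}W\ge0.\tag{15}$$

Let $H_+$ and $Q_+$ be the first two blocks of $U_+$. We claim that $H_+$ vanishes outside the rows of $\xi_1$. In (14), the terms $L\zeta$ of (2) only have the effect of replacing $Q_+$ by $Q_++L^TH_+$. This matrix does not enter the rows that belong to variables absent from $\zeta$. Denote the row blocks of $H_+$ by $H_c$, $H_0$, $H_1$ and $H_{i,j}$.

- The rows of $x_c$ and $\xi_0$ give $A_c^TH_c=H_c\Omega_+$ and $A_0^TH_0=H_0\Omega_+$. The spectra are disjoint, so $H_c=0$ and $H_0=0$.
- If $k_i\ge1$, the row of $u_i$ gives $H_{i,k_i}=0$. For $2\le j\le k_i$, the row of $x_{i,j}$ gives $H_{i,j-1}=H_{i,j}\Omega_+$. So every $H_{i,j}$ is zero.

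This proves the claim. The rows of $\xi_1$ and $y$ in (14) now read
$$\bar A^TH_1+C^TQ_+=H_1\Omega_+,\qquad \bar B^TH_1+D^TQ_+=0.$$
Deleting the other states from $Z_+$ therefore gives a nonzero element of the cone $\mathcal D$ of $\bar\Sigma$, with the same values of $f$ and $\operatorname{tr}W$. For $X\in\bar{\mathcal X}(\gamma)$, identity (13) for $\bar\Sigma$ and inequality (15) give
$$0>\lambda_{\min}(X)\operatorname{tr}W+f(Z_+)\ge(\lambda_{\min}(X)-\lambda)\operatorname{tr}W.$$
Hence $\bar\ell(\gamma)\le\lambda$. ∎

### A.2 Proof of Proposition 4.2

We use the following standard result.

**Lemma A.1** ([18, Theorem 13.11]). *Let $\mathcal R(X)=\mathrm{He}(FX)+XGX+H$, where $G\succeq0$ and $H$ is symmetric. Suppose that no eigenvector of $F$ with eigenvalue in $\overline{\mathbb C_-}$ lies in $\ker G$, and that $\mathcal R(X)\prec0$ has a symmetric solution. Then $\mathcal R(X)=0$ has a unique symmetric solution $X_+$ for which the spectrum of $F+X_+G$ lies in the open right half plane. Moreover, $X\preceq X_+$ whenever $\mathcal R(X)\preceq0$.*

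*Step 1: the maximal solution.* Let $Q_\gamma v$ be the maximizing $q$ in (3) for $X=0$, so that $D^TQ_\gamma=-\bar B^T$. Let the columns of $D_\perp$ form a basis of $\ker D^T$. Completing the square in (3) gives
$$\mathcal R_\gamma(X)=\mathrm{He}(F_\gamma X)+XC^T\Theta_\gamma CX+\mathcal R_\gamma(0),\tag{16}$$
where
$$F_\gamma=\bar A+Q_\gamma^TC,\qquad \Theta_\gamma=D_\perp\left[D_\perp^T(\gamma I-\gamma^{-1}D_{11}D_{11}^T)D_\perp\right]^{-1}D_\perp^T.$$
The coefficients are rational in $\gamma$. They have no pole on $[\gamma^*,\infty)$, because $\gamma^*>\|D_{11}\|$. For $X=0$, problem (3) depends on $v$ only through $\bar B^Tv$ and $E_1^Tv$. Therefore
$$\bar B^Tv=0,\ \ E_1^Tv=0\quad\Longrightarrow\quad F_\gamma^Tv=\bar A^Tv,\ \ \mathcal R_\gamma(0)v=0.\tag{17}$$

Suppose that $F_\gamma\eta=\lambda\eta$ and $\Theta_\gamma C\eta=0$ with $\eta\neq0$. Then $C\eta+Dy=0$ for some $y$, and $\lambda\eta=\bar A\eta+\bar By$. So $\lambda$ is an invariant zero of $\bar\Sigma$, and $\operatorname{Re}\lambda>0$.

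Thus Lemma A.1 applies for every $\gamma>\gamma^*$. Denote its solution by $X_\gamma$, and put $\mathcal A_\gamma=F_\gamma+X_\gamma C^T\Theta_\gamma C$. The map $\gamma\mapsto X_\gamma$ is semialgebraic. It is also smooth, by uniqueness and the implicit function theorem.

The matrix $X_\gamma$ dominates every element of $\bar{\mathcal X}(\gamma)$. If $\mathrm{He}(\mathcal A_\gamma S)=I$, then $X_\gamma-tS\in\bar{\mathcal X}(\gamma)$ for small $t>0$. Hence $X_\gamma$ is nondecreasing in $\gamma$, and Proposition 3.1 gives
$$\lambda_{\min}(X_\gamma)=\ell(\gamma).$$
The limit $X_*=\lim_{\gamma\downarrow\gamma^*}X_\gamma\succeq0$ satisfies $\mathcal R_{\gamma^*}(X_*)=0$. Both $X_\gamma$ and $\mathcal A_\gamma$ are bounded for $0<\varepsilon\le1$.

Consider the subspace
$$\mathcal N=\Big\{v:\ \sup_{0<\varepsilon\le1}\frac{v^TX_\gamma v}{\ell(\gamma)}<\infty\Big\}.$$
It suffices to show that $E_1^T$ does not vanish on $\mathcal N$.

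*Step 2: $\mathcal N\ne\{0\}$.* Choose a unit eigenvector $v(\varepsilon)$ of $X_\gamma$ for the eigenvalue $\ell(\gamma)$, semialgebraically in $\varepsilon$. A bounded semialgebraic function of one variable has a Puiseux expansion (see [19]). So, for some integer $p\ge1$,
$$v(\varepsilon)=\sum_{j=0}^{p-1}v_j\varepsilon^{j/p}+O(\varepsilon),\qquad |v_0|=1.$$
By solving a Vandermonde system, choose $a_1,\dots,a_p$ with $\sum_ia_i=1$ and $\sum_ia_i\,i^{j/p}=0$ for $1\le j<p$. Then
$$v_0=\sum_{i=1}^pa_i\,v(i\varepsilon)+O(\varepsilon).$$
Since $X_\gamma$ is nondecreasing and $\ell$ is concave and positive,
$$v(i\varepsilon)^TX_{\gamma^*+\varepsilon}\,v(i\varepsilon)\le\ell(\gamma^*+i\varepsilon)\le i\,\ell(\gamma^*+\varepsilon).$$
Together with (1), this gives $v_0^TX_\gamma v_0\lesssim\ell(\gamma)+\varepsilon^2\lesssim\ell(\gamma)$. Thus $v_0\in\mathcal N$.

*Step 3: an inequality for $X_\gamma'=dX_\gamma/d\gamma$.* We claim that
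$$\mathcal A_\gamma X_\gamma'\mathcal A_\gamma^T\preceq c\,X_\gamma'\tag{18}$$
for a constant $c$ independent of $\varepsilon\in(0,1]$.

By (3), $\mathcal R_\gamma(X)$ is nonincreasing in $\gamma$. Differentiating $\mathcal R_\gamma(X_\gamma)=0$ therefore gives $\mathrm{He}(\mathcal A_\gamma X_\gamma')=U^TU$ for some matrix $U$. For a vector $v$, put $h(t)=Ue^{-\mathcal A_\gamma^Tt}v$. Then
$$v^TX_\gamma'v=\int_0^\infty|h|^2dt,\qquad v^T\mathcal A_\gamma X_\gamma'\mathcal A_\gamma^Tv=\int_0^\infty|\dot h|^2dt.$$

By the Cayley–Hamilton theorem, each component $\phi$ of $h$ solves a monic linear differential equation of fixed order. Its coefficients are constant in $t$ and lie in a compact set independent of $\gamma$. For nonzero solutions of such equations, the ratio $\int_0^1\dot\phi^2\big/\int_0^1\phi^2$ is a continuous function of the coefficients and of the normalized initial data. By compactness it is bounded by a constant $c$. Summing over the intervals $[j,j+1]$ and over the components proves (18).

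*Step 4: $E_1^T$ does not vanish on $\mathcal N$.* Suppose that it does, and let $v\in\mathcal N$. Since $\ell(\gamma)\to0$, we have $X_*v=0$. By (3), the equation $v^T\mathcal R_{\gamma^*}(X_*)v=0$ becomes
$$\min\{\Psi_{\gamma^*}(q,w):\ D^Tq=-\bar B^Tv\}=0.$$
As $\Psi_{\gamma^*}$ is positive definite, $\bar B^Tv=0$.

Put $\hat v=\bar A^Tv$. From $\mathcal R_{\gamma^*}(X_*)v=0$, (16) and (17), we get $X_*\hat v=0$. For $\gamma^*<\tau\le\gamma$, (17) and the monotonicity of $X_\tau$ give
$$\mathcal A_\tau^Tv=\hat v+C^T\Theta_\tau CX_\tau v,\qquad |X_\tau v|^2\le\|X_\tau\|\,v^TX_\tau v\lesssim\ell(\gamma).\tag{19}$$
Here and below the constants may depend on the fixed vector $v$. Since $X'_\tau\succeq0$, (18) and (19) imply
$$\hat v^TX_\tau'\hat v\lesssim v^TX_\tau'v+\ell(\gamma)\operatorname{tr}X_\tau'.$$
Integrating over $\tau\in(\gamma^*,\gamma]$ and using $X_*\hat v=0$, we obtain
$$\hat v^TX_\gamma\hat v\lesssim v^TX_\gamma v+\ell(\gamma)\operatorname{tr}X_\gamma\lesssim\ell(\gamma).$$
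So $\hat v\in\mathcal N$.

Thus $\mathcal N$ is a nonzero $\bar A^T$-invariant subspace of $\ker\bar B^T$. The pair $(\bar A,\bar B)$ is stabilizable because $\bar{\mathcal X}(\gamma)\neq\emptyset$. Hence the restriction of $\bar A^T$ to $\mathcal N$ is Hurwitz. But by (19), $\bar A^T$ agrees on $\mathcal N$ with $\lim_{\tau\downarrow\gamma^*}\mathcal A_\tau^T$, whose spectrum lies in the closed right half plane. This is a contradiction. ∎
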